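# Online Baum–Welch Converges Without Safeguards

Claude

*Autonomous unpublished manuscript*

**Abstract.** By updating expected counts after every observation, the online Baum–Welch algorithm trains a hidden Markov model in a single pass. The published guarantees for online training require the transition probabilities to stay away from zero, although the algorithm does not enforce this and the best model may violate it. In this work, we remove the requirement for finite state and observation spaces. We treat the count recursion as a heavy-ball buffer whose momentum factor is a stochastic matrix generated by the algorithm itself. With the stepsize $1/(n+n_0)$, we prove that these matrices forget their starting state on every observation sequence. It follows that, from every positive initialization, the average predictive log-likelihood converges almost surely and every limit point is a fixed point of the limiting Baum–Welch map. The source may be misspecified and need not be mixing: it only has to be stationary and ergodic, with waiting times that have all moments. For stepsizes of order $n^{-a}$ with $a<1$ and geometrically mixing sources, the same conclusions hold with a vanishing amount of smoothing.

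**Index Terms:** Filter stability, heavy-ball momentum, hidden Markov models, online expectation-maximization.

## I. Introduction

In a hidden Markov model (HMM), a sequence of observations is explained by an unobserved Markov chain. Such models are usually trained by the Baum–Welch algorithm [1], [2], which is an instance of expectation-maximization (EM). Each iteration reads the whole sequence, so data streams call for an online version.

The online methods closest to this work fall into three groups: gradient methods, block EM, and per-observation EM. Gradient methods differentiate the filter recursively [3]. Tadić [4] proves that they converge on the event that the iterates remain in a compact set on which the filter is uniformly mixing. Block EM freezes the parameter on blocks of growing length. Le Corff and Fort [5] prove its convergence when the transition densities have a uniform positive lower bound and the source is geometrically mixing.

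Per-observation EM, or online Baum–Welch, was introduced for finite alphabets by Mongillo and Denève [6] and generalized by Cappé [7]. Cappé analyzes the recursion with the parameter frozen and the transition probabilities bounded below. Convergence of the actual algorithm is left open in [7] and again in [5]. Even for independent data, the standard theorem [8] assumes that the iterates stay away from the boundary.

These positivity and stability hypotheses exclude ordinary behavior. For the source $0101\ldots$, a perfect two-state model has a permutation as its transition matrix. When transitions vanish, the filter may retain two incompatible explanations of the whole past. One observation can then move the estimate by a constant amount, however small the stepsize, and the slow variation behind stochastic approximation is lost. We ask whether online Baum–Welch converges when nothing keeps it away from this boundary.

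**Contributions.** We view the count recursion by analogy with the heavy-ball actor-critic of Dong et al. [9]. There, an inner recursion carries a geometrically weighted buffer of stale estimates. The buffer is removed by telescoping, the drift of the moving target is controlled over frames of $T$ steps, and the inner and outer estimates are combined in one Lyapunov argument. We study a similar buffer whose momentum factor is not known to contract.

- For the unmodified algorithm with stepsize $1/(n+n_0)$, we prove that the buffer forgets on every observation sequence (Theorem 1). A long memory would create the very counts that shorten it.
- We prove almost sure convergence to the fixed points of limiting EM, including those on the boundary (Corollary 1). No projection, probability floor, or stability event is used. For an arbitrary stationary ergodic source, convergence holds in logarithmic average.
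- We prove that the likelihood values of all fixed points form a null set (Lemma 3). The analogous condition is a hypothesis of [5, Theorem 4.4]. Sard's theorem does not give it directly, because the likelihood need not be differentiable on the boundary.

Several tools come from earlier work. We use the free-energy view of EM [10], the be-the-leader inequality [11], and the empty-interior argument of stochastic approximation [12]. The martingale in Theorem 1 is in the spirit of the decomposition–separation theory of inhomogeneous chains [13]. Lemma 3 draws on the structure of groups of relations [14], the finiteness phenomenon in [15], and Sard's theorem for finite selections of smooth functions [16]. The versions needed here are proved below.

**Notation:** The norm $\|\cdot\|$ is the $\ell_1$ norm. Logarithms, exponentials, products, and inequalities of parameter arrays are entrywise, with $0\log0=0$ and $0/0=0$. For a distribution $\phi$, we write $\phi(h)=\sum_i\phi(i)h(i)$. The Dobrushin coefficient $\mathrm{Dob}(R)$ of a stochastic matrix is the maximum of $Rf(x)-Rf(x')$ over states $x,x'$ and functions $f$ with values in $[0,1]$. The constant $C$ may change between occurrences.

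## II. Preliminaries

### A. Problem description

The source $(Y_n)$ is a stationary ergodic process on a finite alphabet $\mathcal Y$. It need not be an HMM. The learner uses the state space $\mathcal X=\{1,\ldots,M\}$ and a parameter $\theta=(A,B)$, with transition weights $A(i,j)$ and emission weights $B(j,y)$. Let $\mathcal E$ index the entries of $\theta$. These entries are arranged in $2M$ rows.

For any nonnegative array $\theta$, define
$$
Z_{m,n}(\theta)=\sum_{x_m,\ldots,x_n}\ \prod_{k=m+1}^{n}A(x_{k-1},x_k)B(x_k,Y_k).
$$
Since $Z_{l,n}\le Z_{l,m}Z_{m,n}$, Kingman's subadditive ergodic theorem [17] gives the limiting log-likelihood
$$
\ell(\theta):=\inf_{n\ge1}\frac1n\mathbb E\log Z_{0,n}(\theta)=\lim_{n\to\infty}\frac1n\log Z_{0,n}(\theta)\quad\text{a.s.},\tag{1}
$$
with values in $[-\infty,\infty)$. The function $\ell$ is nondecreasing and satisfies $\ell(e^{-\eta}\theta)=\ell(\theta)-2\eta$. As an infimum of continuous functions, it is upper semicontinuous.

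### B. Fixed points on the boundary

Let $\sigma(i,j,y)\in\mathbb R^{\mathcal E}$ have ones at the transition entry $(i,j)$ and the emission entry $(j,y)$, and zeros elsewhere. Let $\mathcal S$ be the set of nonnegative arrays whose transition part and emission part each sum to one. Its diameter is at most $4$.

The M-step $\bar\theta(s)$ divides each row of $s$ by its sum. Set
$$
G(s)=\langle s,\log\bar\theta(s)\rangle,\qquad J(s)=\ell(\bar\theta(s)).
$$
The function $G$ is continuous on nonnegative arrays, and $G\ge-C_0:=-\log(M|\mathcal Y|)$ on $\mathcal S$. Also, $G(s)\ge\langle s,\log\theta\rangle$ for every positive $\theta$ with unit row sums. For each $s$ and $\eta>0$,
$$
\bar\theta(s')\ge e^{-\eta}\bar\theta(s)\quad\text{for all }s'\text{ near }s.\tag{2}
$$
Hence $J$ is lower semicontinuous.

The batch E-step at $\theta$ is the gradient at $u=0$ of the convex function $u\mapsto n^{-1}\log Z_{0,n}(\theta e^u)$. Its large-sample version is therefore the subdifferential of $u\mapsto\ell(\theta e^u)$ at zero. We call $s\in\mathcal S$ a *fixed point* if $J(s)>-\infty$ and
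$$
\ell(\bar\theta(s)e^u)\ge J(s)+\langle s,u\rangle\quad\text{for all }u\in\mathbb R^{\mathcal E}.\tag{3}
$$
Let $\Gamma$ be the set of fixed points.

**Remark 1.** If $s$ is positive and $\ell$ is differentiable at $\bar\theta(s)$, then (3) is the fixed-point equation of [7, Theorem 1], and $\bar\theta(s)$ is a stationary point of the likelihood. In general, $\ell$ is unchanged when $A(i,j)$ is multiplied by $e^{g_i-g_j+g'_j}$ and $B(j,y)$ by $e^{-g'_j}$. Thus (3) forces the incoming, outgoing, and emission masses of each state to agree. Every fixed point therefore defines an ordinary HMM on its states of positive mass.

## III. Online Baum–Welch as a Heavy-Ball Recursion

### A. Algorithm development

Algorithm 1 uses stepsizes $\gamma_n=(n+n_0)^{-a}$, where $n_0>0$ and $0<a\le1$. With $\delta_n=0$, it is the recursion of [6], [7] started from positive counts.

---

**Algorithm 1** Online Baum–Welch

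**Initialization:** a distribution $\phi_0$, positive arrays $\rho_0(j)\in\mathcal S$ for $j\in\mathcal X$, and $S_0=\phi_0(\rho_0)$.

**For** $n=1,2,\ldots$:

1. Set $(\bar A_n,B_n)=\bar\theta(S_{n-1})$, $A_n=(1-\delta_n)\bar A_n+\delta_n/M$, and $\theta_n=(A_n,B_n)$.
2. Set $\pi_n(j)=\sum_i\phi_{n-1}(i)A_n(i,j)$ and $R_n(j,i)=\phi_{n-1}(i)A_n(i,j)/\pi_n(j)$.
3. Observe $Y_n$. Set $c_n=\sum_j\pi_n(j)B_n(j,Y_n)$ and $\phi_n(j)=\pi_n(j)B_n(j,Y_n)/c_n$.
4. Update the buffer by
$$
\rho_n(j)=\sum_iR_n(j,i)\big[(1-\gamma_n)\rho_{n-1}(i)+\gamma_n\sigma(i,j,Y_n)\big],\tag{4}
$$
and set $S_n=\phi_n(\rho_n)$.

---

**Inner recursion.** Equation (4) is a heavy-ball buffer with the matrix momentum factor $(1-\gamma_n)R_n$. Put $W_0=n_0$, $W_n=W_{n-1}/(1-\gamma_n)$, $w_0=0$, and $w_n=\gamma_nW_n$ for $n\ge1$. Then $W_n\to\infty$, and $w_n$ is nondecreasing because $\gamma_{n+1}^{-1}-\gamma_n^{-1}\le1$. For $a=1$, we have $W_n=n+n_0$ and $w_n=1$. The counts $N_n=W_n\rho_n$ satisfy
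$$
N_n(j)=\sum_iR_n(j,i)\big[N_{n-1}(i)+w_n\sigma(i,j,Y_n)\big].\tag{5}
$$

A *backward chain* moves from $X_k$ to $X_{k-1}$ according to $R_k$. Let $q_n$ be its law when $X_n\sim\phi_n$. Steps 2 and 3 give
$$
q_n(x_m,\ldots,x_n)=\phi_m(x_m)\prod_{k=m+1}^n\frac{A_k(x_{k-1},x_k)B_k(x_k,Y_k)}{c_k}.\tag{6}
$$

**Outer recursion.** The M-step plays the role of the actor. Since $c_k$ is the probability that the algorithm assigned to $Y_k$ before seeing it, we measure progress by the average predictive log-likelihood
$$
V_n=\frac1{W_n}\sum_{k=1}^nw_k\log c_k .
$$

**Remark 2.** Telescoping the buffer will leave the error
$$
\omega_n=\max_j\|\rho_n(j)-S_n\|.
$$
If all transition probabilities are at least $\eta$, then $\omega_n=O(\gamma_n/\eta)$. This corresponds to the ratio of stepsize to momentum factor in [9]. For the unmodified algorithm with $a=1$, the initial counts only guarantee $\eta$ of order $1/n$, and this estimate gives nothing.

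### B. Convergence analysis

We work under the following conditions.

**Assumption 1.** One of two regimes holds.

- **(I)** $a=1$ and $\delta_n=0$.
- **(II)** $a<1$, $\delta_n\in[0,1]$, $\delta_n\to0$, $\delta_n/\gamma_n\to\infty$, and the $\beta$-mixing coefficients of the source decay geometrically.

**Assumption 2.** For every word of positive probability, the waiting time until its first occurrence has finite moments of all orders.

Neither assumption concerns the iterates. Assumption 2 holds for every irreducible finite HMM source, including periodic ones, because its waiting times have exponential tails. It is automatic in regime II, as shown in Appendix B.

For $\epsilon>0$, the *frame* starting at $m$ has length $T=\lceil\epsilon/\gamma_m\rceil$ and ends at $m^+=m+T$. Write $\kappa_m=1-W_m/W_{m^+}$. We first record three lemmas.

**Lemma 1.** As $m\to\infty$, $\kappa_m$ converges to a number in $(0,\epsilon)$ and $\sum_{k=m+1}^{m^+}\gamma_k$ has a positive limit. For large $m$, we have $w_{m^+}/w_{m+1}\le W_{m^+}/W_m\le e^{2\epsilon}$ and
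$$
\|S_k-S_m\|\le\omega_m+4\epsilon\qquad(m\le k\le m^+).\tag{7}
$$
If $\mathrm{Dob}(R_{m^+}\cdots R_{m+1})\to0$ for every $\epsilon>0$, then $\omega_n\to0$.

*Proof:* The proof is in Appendix A. ∎

Lemma 1 reduces the drift within a frame to $\omega_m$. The next lemma supplies the laws of large numbers.

**Lemma 2.** Under Assumption 1, the following hold on an event of probability one that does not depend on $\phi_0$ or $\rho_0$.

(i) For every positive $\theta$,
$$
\limsup_{n\to\infty}\frac1{W_n}\sum_{m=0}^{n-1}(w_{m+1}-w_m)\log Z_{m,n}(\theta)\le\ell(\theta).
$$

(ii) Let $\theta\ge0$ satisfy $\ell(\theta)>-\infty$, let $\eta>0$, and let $\epsilon>0$ be rational. For all large $m$, if $\theta_k\ge\theta$ for every $k\in(m,m^+]$, then
$$
\frac1T\sum_{k=m+1}^{m^+}\log c_k\ge\ell(\theta)-\eta .
$$

*Proof:* The proof is in Appendix B. ∎

The third lemma describes the likelihood on each face of the parameter set.

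**Lemma 3.** Let Assumption 2 hold. On the arrays with a given support, $\ell$ is either identically $-\infty$ or a maximum of finitely many $C^\infty$ convex functions of $\log\theta$. One function suffices for full support. Moreover, $J(\Gamma)$ has Lebesgue measure zero.

*Proof:* The proof is in Appendix C. ∎

We now analyze the inner recursion. The result is deterministic.

**Theorem 1.** Let the stepsizes and smoothing be as in regime I or II. For every observation sequence and every $\epsilon>0$,
$$
\mathrm{Dob}(R_{m^+}\cdots R_{m+1})\to0 .
$$
Consequently, $\omega_n\to0$.

*Proof:* Since $\pi_k\le1$ and $A_k\le1$,
$$
(\min A_k)\,\phi_{k-1}(i)\le R_k(j,i)\le\frac{\phi_{k-1}(i)}{\pi_k(j)}.\tag{8}
$$
In regime II, the first inequality bounds the Dobrushin coefficient by $\exp(-\sum_{k=m+1}^{m^+}\delta_k/M)$. This tends to zero by Lemma 1.

Consider regime I, and write $n=m^+$. For a transition entry $z$, let $N_k^z(x)$ be the corresponding coordinate of $N_k(x)$. By (5), the quantity $\underline N_k^z=\min_xN_k^z(x)$ is positive and nondecreasing in $k$. Let $\mathcal B$ be the set of transition entries for which it is bounded.

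Within the frame,
$$
A_k(z)\ge\underline N_{k-1}^z/W_{k-1},\qquad W_{k-1}\le(1+1/\epsilon)T .
$$
Hence there are $b>0$, independent of $m$, and $K_m\to\infty$ such that
$$
A_k(z)\ge b/T\ \text{ for all }z,\qquad A_k(z)\ge K_m/T\ \text{ for }z\notin\mathcal B.\tag{9}
$$

**Step 1: Upper bound on the use of $\mathcal B$.** For $z\in\mathcal B$ and $m\le k\le n$, let $h_k^z(x)$ be the expected number of $l\in(m,k]$ with $(X_{l-1},X_l)=z$, for the backward chain started at $X_k=x$. Equation (5) gives $N_n^z\ge\underline N_m^z+h_n^z$. Therefore
$$
\min h_n^z\le\underline N_n^z-\underline N_m^z\to0 .
$$
Since $h_k^z\ge R_kh_{k-1}^z$, (8) and (9) give
$$
\min h_k^z\ge\min h_{k-1}^z+\frac bT\big[\phi_{k-1}(h_{k-1}^z)-\min h_{k-1}^z\big].
$$
In particular, these minima are nondecreasing. Summing over the frame yields
$$
\frac bT\sum_{k=m+1}^n\phi_{k-1}(h^z_{k-1})\le(1+b)\min h_n^z .
$$
With $h_k=\sum_{z\in\mathcal B}h_k^z$, we obtain
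$$
\frac1T\sum_{k=m+1}^n\phi_{k-1}(h_{k-1})\to0.\tag{10}
$$

**Step 2: Characterization of long memory.** Suppose that the Dobrushin coefficient is at least $d>0$ for infinitely many $m$, and consider such a frame. There are $f:\mathcal X\to[0,1]$ and states $x,x'$ with $f_n(x)-f_n(x')\ge d$, where $f_k=R_k\cdots R_{m+1}f$ and $f_m=f$.

Start the backward chain uniformly on $\{x,x'\}$ at time $n$. In the rest of this proof, expectations refer to this chain. As $k$ decreases, $f_k(X_k)$ is a martingale with values in $[0,1]$. Its variance is always at least $d^2/4$, and its expected squared increments sum to at most one.

Let $i_k$ maximize $\phi_{k-1}$, and put $\Delta_k=(f_k(X_k)-f_{k-1}(i_k))^2\le1$. The two martingale facts give
$$
\mathbb E\Delta_k\ge d^2/4,\qquad\sum_{k=m+1}^n\mathbb E\big[R_k(X_k,i_k)\Delta_k\big]\le1 .
$$
Set $K=8/d^2$, $I_k=\mathbf 1\{R_k(X_k,i_k)\le K/T\}$, and $U=\sum_{k=m+1}^nI_k$. The second inequality implies $\sum_k\mathbb E[(1-I_k)\Delta_k]\le T/K$. Combining this with the first gives
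$$
\mathbb EU\ge T/K.\tag{11}
$$

Since $\phi_{k-1}(i_k)\ge1/M$, the event $I_k=1$ implies $A_k(i_k,X_k)\le MK\pi_k(X_k)/T$. Once $K_m>MK$, (9) shows that
$$
I_k=1\quad\Longrightarrow\quad(i_k,X_k)\in\mathcal B\ \text{ and }\ \pi_k(X_k)\ge\frac b{MK}.\tag{12}
$$

**Step 3: Lower bound on the use of $\mathcal B$.** Given $X_k,\ldots,X_n$, the event $X_{k-1}=i_k$ has probability at least $b/(MT)$. The Markov property and the first part of (12) give, for $m<l\le n$,
$$
\mathbb E[I_lh_{l-1}(X_{l-1})]
=\sum_{m<k<l}\mathbb E\big[I_l\mathbf 1\{(X_{k-1},X_k)\in\mathcal B\}\big]
\ge\frac b{MT}\sum_{m<k<l}\mathbb E[I_lI_k].
$$
The upper bound in (8) and the second part of (12) give
$$
\mathbb E[I_lh_{l-1}(X_{l-1})]\le\frac{MK}b\,\phi_{l-1}(h_{l-1}).
$$
Summing over $l$ and using (11), we find
$$
\frac1T\sum_{l=m+1}^n\phi_{l-1}(h_{l-1})
\ge\frac{b^2}{M^2K}\,\frac{\mathbb E[U(U-1)]}{2T^2}
\ge\frac{b^2}{2M^2K}\Big(\frac1{K^2}-\frac1T\Big).
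$$
This contradicts (10). The claim about $\omega_n$ follows from Lemma 1. ∎

Theorem 1 lets us compare the outer recursion with the likelihood in both directions. Past predictions are no better than the current model, and predictions in the next frame are almost as good as it.

**Theorem 2.** Let Assumption 1 hold, and work on the event of Lemma 2. Every limit point $s$ of $(S_n)$ satisfies $-C_0\le J(s)\le0$ and has the following properties.

(i) If $(S_n,V_n)\to(s,v)$ along a subsequence, then
$$
v\le\ell(\bar\theta(s)e^u)-\langle s,u\rangle\quad\text{for all }u.\tag{13}
$$
In particular, $v\le J(s)$, and equality implies $s\in\Gamma$.

(ii) For each $\eta\in(0,1]$, there is $r=r(s,\eta)\in(0,\eta)$ such that, for every rational $\epsilon\in(0,r)$ and all large $m$ with $\|S_m-s\|<r$,
$$
V_{m^+}-V_m\ge\kappa_m\,[J(s)-V_m-\eta].\tag{14}
$$

*Proof:* **Step 1: Removal of the momentum.** Fix $n$. For $k\le n$, define
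$$
\bar\sigma_k=\mathbb E_{q_n}\sigma(X_{k-1},X_k,Y_k),\qquad\tilde S_k=\frac{\mathbb E_{q_n}N_k(X_k)}{W_n}.
$$
Averaging (5) removes the momentum matrices:
$$
\tilde S_k-\tilde S_{k-1}=\frac{w_k}{W_n}\bar\sigma_k,\qquad\tilde S_n=S_n .
$$
As $n\to\infty$, we have $\tilde S_0\to0$. Theorem 1 gives
$$
\max_{k\le n}\Big\|\tilde S_k-\frac{W_k}{W_n}S_k\Big\|\le\max_{k\le n}\frac{W_k}{W_n}\,\omega_k\to0.\tag{15}
$$

**Step 2: Characterization of the M-step progress.** We claim that
$$
\frac1{W_n}\sum_{k=1}^nw_k\langle\bar\sigma_k,\log\theta_k\rangle\le G(S_n)+o(1).\tag{16}
$$
Fix $\lambda\in(0,1)$, and put $\vartheta_k=\bar\theta(\tilde S_{k-1}+\lambda^2\mathbf 1)$. The maximizing property of $G$ gives
$$
\langle\tilde S_k-\tilde S_{k-1},\log\vartheta_k\rangle\le G(\tilde S_k+\lambda^2\mathbf 1)-G(\tilde S_{k-1}+\lambda^2\mathbf 1).
$$
The right-hand side telescopes to $G(S_n+\lambda^2\mathbf 1)-G(\tilde S_0+\lambda^2\mathbf 1)$. It remains to compare $\theta_k$ with $\vartheta_k$ at each entry $z$.

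- Suppose $\tilde S_{k-1}(z)\ge\lambda$. Then $W_{k-1}\ge\lambda W_n$, so $\delta_k\to0$ uniformly over these $k$. By (15) and the scale invariance of $\bar\theta$, the ratio $\theta_k(z)/\bar\theta(\tilde S_{k-1})(z)$ tends to one uniformly. Also, $\bar\theta(\tilde S_{k-1})(z)\le(1+|\mathcal E|\lambda)\vartheta_k(z)$. Thus $\log(\theta_k(z)/\vartheta_k(z))\le|\mathcal E|\lambda+o(1)$.
- For the remaining $k$, the increments $\tilde S_k(z)-\tilde S_{k-1}(z)$ sum to at most $\lambda+\gamma_n$. The logarithm of the ratio is at most $\log((1+|\mathcal E|)/\lambda^2)$.

The total cost of the comparison is at most $C\lambda\log(2/\lambda)+o(1)$. Let $n\to\infty$ and then $\lambda\to0$. Uniform continuity of $G$ on bounded sets, with $G(0)=0$, proves (16).

**Step 3: Upper bound on past predictions.** Let $\theta$ be positive and $0\le m<n$. Jensen's inequality applied to (6) gives
$$
\sum_{k=m+1}^n\big[\log c_k+\langle\bar\sigma_k,\log\theta-\log\theta_k\rangle\big]\le\log Z_{m,n}(\theta).
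$$
Multiply by $(w_{m+1}-w_m)/W_n\ge0$ and sum over $m$. By (16) and Lemma 2(i),
$$
v+\langle s,\log\theta\rangle-G(s)\le\ell(\theta).
$$
Let $\theta$ decrease to $\bar\theta(s)e^u$. Then $\langle s,\log\theta\rangle\to G(s)+\langle s,u\rangle$, and upper semicontinuity of $\ell$ gives (13). If $v=J(s)$, then (13) is (3).

The weight of a single path is at most $Z_{m,n}(\theta)$, so we also have
$$
\sum_{k=m+1}^n\langle\bar\sigma_k,\log\theta\rangle\le\log Z_{m,n}(\theta).
$$
The same summation and limit give $J(s)\ge G(s)\ge-C_0$. Finally, $J(s)\le0$ because the row sums of $\bar\theta(s)$ are at most one.

**Step 4: Lower bound on the next frame.** Put $\eta'=\eta/6$. Using (2), choose $r<\eta$ so small that $\bar\theta(s')\ge e^{-\eta'}\bar\theta(s)$ whenever $\|s'-s\|\le6r$, and
$$
e^{2r}(J(s)-5\eta')\ge J(s)-\eta .
$$
For large $m$ with $\|S_m-s\|<r$, (7) and Theorem 1 give $\theta_k\ge e^{-2\eta'}\bar\theta(s)$ throughout the frame. By Lemma 2(ii), the unweighted average of $\log c_k$ over the frame is at least $J(s)-5\eta'$.

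These logarithms are nonpositive, and the weights $w_k$ vary by at most a factor $e^{2r}$. Their weighted average is therefore at least $J(s)-\eta$. Since $V_{m^+}$ equals $(1-\kappa_m)V_m$ plus $\kappa_m$ times this weighted average, (14) follows. ∎

Combining the two bounds gives the main result.

**Corollary 1.** Under Assumption 1, the following statements hold almost surely, simultaneously for all initializations.

(i) The iterates approach $\Gamma$ on average:
$$
\frac{\sum_{k\le n}\gamma_k\operatorname{dist}(S_k,\Gamma)}{\sum_{k\le n}\gamma_k}\to0 .
$$

(ii) If Assumption 2 also holds, then $V_n$ converges to a finite limit $v$. Every limit point $s$ of $(S_n)$ is a fixed point with $J(s)=v$. In particular, $\operatorname{dist}(S_n,\Gamma)\to0$.

*Proof:* **Step 1: Boundedness.** Fix $\eta\in(0,1]$. By compactness, finitely many balls from Theorem 2(ii) contain $S_m$ for all large $m$. Choose a rational $\epsilon$ below their radii. Then every late frame satisfies
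$$
V_{m^+}\ge(1-\kappa_m)V_m-\kappa_m(C_0+1).
$$
Since $W_kV_k$ is nonpositive and nonincreasing, it follows that
$$
V_m-\frac{\kappa_m(C_0+1)}{1-\kappa_m}\le V_k\le(1-\kappa_m)V_m\qquad(m\le k\le m^+).
$$
Iterating these bounds with $\eta=1$ shows that $(V_n)$ is bounded. Together with (7), they then show that $(S_k,V_k)$ moves by at most $C_1\eta$ within each late frame, where $C_1$ does not depend on $\eta$ or $\epsilon$. On pairs we use the maximum of the two distances.

**Step 2: A Lyapunov inequality.** Let $\mathcal L$ be the compact set of limit points of $(S_n,V_n)$. On $\mathcal L$, the function $\psi(s,v)=J(s)-v$ is bounded, nonnegative, and lower semicontinuous. Its zero set $\mathcal L_0$ is compact. By Theorem 2(i), it consists of pairs $(s,J(s))$ with $s\in\Gamma$. For each $\zeta>0$, there is $\mu(\zeta)>0$ such that $\psi\ge\mu(\zeta)$ at all points of $\mathcal L$ whose distance from $\mathcal L_0$ is at least $\zeta$.

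Cover $\mathcal L$ by finitely many sets $\{\|s'-s\|<r(s,\eta),\ |v'-v|<\eta\}$ with $(s,v)\in\mathcal L$, and choose $\epsilon$ below their radii. By (14), for every large $m$ there is $\xi_m\in\mathcal L$ within distance $\eta$ of $(S_m,V_m)$ such that
$$
V_{m^+}-V_m\ge\kappa_m[\psi(\xi_m)-2\eta].\tag{17}
$$

Sum (17) over consecutive frames. Since $V_n$ is bounded and $\kappa_m$ has a positive limit, the frames with $\operatorname{dist}(\xi_m,\mathcal L_0)\ge\zeta$ have upper density at most $2\eta/\mu(\zeta)$. Taking $\eta$ small shows in particular that $\mathcal L_0$ is nonempty.

In every other late frame, $\operatorname{dist}(S_k,\Gamma)\le\zeta+(1+C_1)\eta$. By Lemma 1, all frames have asymptotically the same total stepsize. Letting $\eta\to0$ and then $\zeta\to0$ proves (i).

**Step 3: Convergence.** By Lemma 3, the projection of $\mathcal L_0$ on its second coordinate is a compact null set. Suppose that $\liminf V_n<\limsup V_n$. Then there are $v^*$ and $\zeta>0$ such that $v^*$ is at distance at least $3\zeta$ from this projection, and
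$$
\liminf V_n<v^*-\zeta<v^*<\limsup V_n .
$$
Choose $\eta$ with $2\eta<\mu(\zeta)$ and $(1+C_1)\eta<\zeta$. Take a large $m$ with $V_m\ge v^*$.

If $V_m\ge v^*+\zeta$, then $V_{m^+}\ge v^*$ by Step 1. Otherwise, $\xi_m$ is at distance at least $\zeta$ from $\mathcal L_0$, and (17) gives $V_{m^+}\ge V_m\ge v^*$. By induction, $V_k\ge v^*-\zeta$ for all later $k$, which is a contradiction.

Hence $V_n\to v$. For a limit point $s$, apply (14) along a subsequence with $S_m\to s$. This gives $J(s)\le v+\eta$ for every $\eta$. Theorem 2(i) now yields $J(s)=v$ and $s\in\Gamma$. ∎

In regime I, Corollary 1 settles convergence of the unmodified algorithm to its fixed-point set. It covers every irreducible finite HMM source and any number of fitted states. Along a subsequence with $S_n\to s$, the rows of $\theta_{n+1}$ that have positive mass in $s$ converge to those of the fixed-point model $\bar\theta(s)$. The algorithm's own predictions attain the likelihood of that model.

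Unlike [4], [8], the result is not conditional on the behavior of the iterates. Unlike [5], it allows an update after every observation and limits with zero transition probabilities. Regime II includes the stepsizes recommended in [7], and its smoothing leaves no bias in the limit.

We do not know whether $\delta_n=0$ is admissible when $a<1$. We also do not obtain a rate or convergence to a single point. As for batch EM, a fixed point need not maximize the likelihood.

## Appendix A: Proof of Lemma 1

We have $W_m/W_{m^+}=\prod_{k=m+1}^{m^+}(1-\gamma_k)$. The sum of the stepsizes in a frame tends to $\log(1+\epsilon)$ if $a=1$, and to $\epsilon$ if $a<1$. The sum of their squares tends to zero. Thus $W_{m^+}/W_m$ tends to $1+\epsilon$ or $e^\epsilon$, respectively. This proves the claims on $\kappa_m$. The claim on the weights follows because $w_k=\gamma_kW_k$ and $\gamma_k$ decreases.

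For $k>m$, iterating (4) gives
$$
\rho_k(j)=\frac{W_m}{W_k}(R_k\cdots R_{m+1}\rho_m)(j)+\Big(1-\frac{W_m}{W_k}\Big)s_{k,j}
$$
for some $s_{k,j}\in\mathcal S$. This implies (7).

Given a large $n$, let $m$ be the largest integer with $m^+\le n$. Then $m\to\infty$ and
$$
1-W_m/W_n\le\gamma_m\big((m+1)^+-m\big)=\epsilon+o(1).
$$
The same expansion gives $\omega_n\le4\,\mathrm{Dob}(R_{m^+}\cdots R_{m+1})+4\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the last claim follows.

## Appendix B: Proof of Lemma 2

By monotonicity and scaling, it suffices to treat rational $\theta$ and $\eta$. The events below concern only the source.

In regime II, we use the blocking inequality [18]: the joint law of $r$ blocks of the source, separated by gaps of at least $L$, is within total variation distance $r\beta(L)$ of the product of their marginals. It has the following consequence.

**Fact.** For each $n$, consider $O(n)$ variables $\chi_t$ that are functions of consecutive blocks of length $\lceil\log^2n\rceil$. The last block may be shorter, and each variable may also depend on a bounded number of following symbols. If $\sum_t\|\chi_t\|_\infty^2\le n^{-c}$ for some $c>0$ and all large $n$, then $\sum_t(\chi_t-\mathbb E\chi_t)\to0$ almost surely.

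To see this, treat odd and even blocks separately. Blocking and Hoeffding's inequality bound the probability of any fixed deviation by $Cne^{-c'\log^2n}+4e^{-c'n^c}$ for some $c'>0$. This is summable in $n$.

Blocking also verifies Assumption 2 in regime II. Testing for a word at about $\sqrt t$ equally spaced positions shows that its waiting time exceeds $t$ with probability at most $Ce^{-c'\sqrt t}$.

*Part (i).* Fix $L$, and put $g_k=L^{-1}\log Z_{k,k+L}(\theta)$. These variables are bounded because $\theta$ is positive. Split $(m,n]$ into blocks of length $L$ and two end pieces, apply submultiplicativity, and average over the $L$ offsets. This gives
$$
\log Z_{m,n}(\theta)\le\sum_{k=m+1}^ng_k+C,
$$
where $C$ depends on $L$ and $\theta$ but not on $m,n$. The expression in (i) is therefore at most $W_n^{-1}\sum_{k\le n}w_kg_k+C\gamma_n$.

This bound tends to $\mathbb Eg_0$. In regime I, use the ergodic theorem. In regime II, use the Fact and $w_k/W_n\le\gamma_n$. Taking the infimum over $L$ proves (i).

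*Part (ii).* For $m\le l<l'\le m^+$, sum (6) over paths from time $l$ to time $l'$. Using $\theta_k\ge\theta$, $\pi_{l+1}\ge\min A_{l+1}$, and $\sum_iA(i,j)\le M$, we obtain
$$
\prod_{k=l+1}^{l'}c_k\ge\frac{\min A_{l+1}}M\,Z_{l,l'}(\theta).\tag{18}
$$
In both regimes, $\min A_{l+1}\ge1/(Cm)$ for large $m$. In regime I this follows from the positive initial counts, and in regime II from $\delta_k/\gamma_k\to\infty$.

In regime I, apply (18) to the whole frame. By submultiplicativity and (1),
$$
\log Z_{m,m^+}\ge\log Z_{0,m^+}-\log Z_{0,m}=T\ell(\theta)+o(m).
$$
Since $T\ge\epsilon m$, the claim follows.

In regime II, split the frame into blocks of length $L=\lceil\log^2m\rceil$ and apply (18) to each. The prefactors cost $O((T/L+1)\log m)=o(T)$ in the logarithm. By (1), each block satisfies
$$
\mathbb E\log Z_{l,l'}(\theta)\ge(l'-l)\ell(\theta)>-\infty .
$$
Thus $Z_{l,l'}>0$ almost surely, and consequently $|\log Z_{l,l'}|\le CL$. Applying the Fact to the variables $T^{-1}\log Z_{l,l'}$ completes the proof.

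## Appendix C: Proof of Lemma 3

Fix a support $\mathcal P\subseteq\mathcal E$. By monotonicity and scaling, $\ell$ is finite either for all arrays with this support or for none. Assume the former, and parametrize the arrays by $u=\log\theta\in\mathbb R^{\mathcal P}$.

### A. Analysis of the Zero Patterns

Let $Q_y(i,j)=A(i,j)B(j,y)$. For a word $\mathbf y$, let $Q_{\mathbf y}$ be the corresponding matrix product and let $[\mathbf y]$ be its support, viewed as a relation on $\mathcal X$. Relations form a finite monoid $\mathfrak R$, and $[\mathbf y\mathbf y']=[\mathbf y][\mathbf y']$. Call a word *admissible* if it has positive probability. Its support is nonempty because $\ell$ is finite.

A typical realization contains only admissible words and contains each of them infinitely often. Cut it into segments, each containing a representative of every support of an admissible word. Color each pair of cut points by the support of the word between them. A monochromatic triangle, which exists by Ramsey's theorem, gives an admissible word $\mathbf y'\mathbf y''$ with
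$$
[\mathbf y']=[\mathbf y'']=[\mathbf y'\mathbf y'']=:D .
$$
Thus $D^2=D$, and $D\in\mathfrak R[\mathbf y]\mathfrak R$ for every admissible $\mathbf y$.

Let $\mathfrak G$ be the group of units of the finite monoid $D\mathfrak RD$, whose identity is $D$. Suppose that an admissible word begins with $\mathbf y''$ and ends with $\mathbf y'$. Its support $P$ satisfies $P=DPD$. Writing $D=P'PP''$ gives $D=(DP'D)P(DP''D)$. One-sided inverses in a finite monoid are two-sided, so $P\in\mathfrak G$.

The set $\{i:iDi\}$ is nonempty, because a nonempty idempotent relation has arbitrarily long paths and is transitive. Partition this set into classes $\mathcal X_1,\ldots,\mathcal X_p$, where $i,j$ are equivalent if $iDj$ and $jDi$. For full support, $p=1$.

For $P\in\mathfrak G$, call $(i,j)$ *reversible* if $iPj$ and $jP^{-1}i$, where $P^{-1}$ is the group inverse. The identities $PP^{-1}=P^{-1}P=D$ imply three facts:

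- Both coordinates of a reversible pair lie in the classes.
- Every state in a class occurs as a first coordinate and as a second coordinate of such a pair.
- Two partners of the same state on the same side are equivalent.

Since $DPD=P$ and $DP^{-1}D=P^{-1}$, reversibility depends only on the classes. The reversible pairs therefore form $\bigcup_\nu\mathcal X_\nu\times\mathcal X_{\varsigma_P(\nu)}$ for a permutation $\varsigma_P$.

Consider a path $i_0P_1i_1P_2i_2\cdots$ with every $P_t\in\mathfrak G$. Label step $t$ by $(i_{t-1},P_1\cdots P_{t-1})$, with the empty product equal to $D$. If steps $t<t'$ have the same label, the path between them is closed and $P_t\cdots P_{t'-1}=D$. Following it from $i_t$ gives $i_tP_t^{-1}i_{t-1}$, so step $t$ is reversible. Hence every such path has at most $M|\mathfrak G|$ irreversible steps.

### B. Analysis of the Growth Rate

Condition the source on an occurrence of $\mathbf y'\mathbf y''$ whose junction is at time zero. This event has positive probability. Cut at every $L$-th subsequent junction, where $L=|\mathbf y'\mathbf y''|$. Each resulting piece $\mathbf y_t$ begins with $\mathbf y''$ and ends with $\mathbf y'$, so $[\mathbf y_t]\in\mathfrak G$.

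The pieces form a stationary sequence, because the first-return map preserves the conditioned law. Their lengths $\tau_t$ have all moments by Assumption 2. Indeed, the unconditioned waiting time equals $t$ with probability proportional to the conditioned probability that the return time is at least $t$. Put $n_t=\tau_1+\cdots+\tau_t$.

For each $\nu\le p$, define a *thread* by $\nu_0=\nu$ and $\nu_t=\varsigma_{[\mathbf y_t]}(\nu_{t-1})$. Let $\Pi_t^\nu$ be the block of $Q_{\mathbf y_t}$ with rows $\mathcal X_{\nu_{t-1}}$ and columns $\mathcal X_{\nu_t}$. This block is positive.

By transitivity of $D$, rows of $Q_{\mathbf y''}$ in the same class have the same support. Since $\mathbf y_t$ begins with $\mathbf y''$, it follows that
$$
\Pi_t^\nu(i,j)\le C_2\,\Pi_t^\nu(i',j)\tag{19}
$$
for all rows $i,i'$ and columns $j$. Here $C_2\ge2$ is independent of $t$ and locally bounded in $u$.

Let $\Phi^\nu_{t,t'}(u)$ be the logarithm of the sum of the entries of $\Pi^\nu_{t+1}\cdots\Pi^\nu_{t'}$. This quantity is subadditive, and (19) gives
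$$
|\Phi^\nu_{0,t'}-\Phi^\nu_{0,t}-\Phi^\nu_{t,t'}|\le\log(C_2M).\tag{20}
$$
If $\nu$ is uniform and independent of the source, then $(\mathbf y_t,\nu_{t-1})$ is stationary. Kingman's theorem, which needs only stationarity and integrability for convergence, shows that $\Phi_{0,t}^\nu(u)/t$ converges almost surely.

Fix a realization on which these limits exist and (1) holds for every rational $u$, and on which the averages of $\tau_t^k$ converge for every $k$. The functions $\Phi^\nu_{0,t}/n_t$ are convex and uniformly Lipschitz. Hence
$$
\ell_\nu(u)=\lim_{t\to\infty}\Phi^\nu_{0,t}(u)/n_t
$$
exists for all $u$ and is convex. The same Lipschitz bound extends (1) to all $u$.

Restricting paths to one thread gives $\ell\ge\max_\nu\ell_\nu$. Conversely, classify paths by the positions of their irreversible steps and by the thread followed on each intervening run. The number of types is polynomial in $t$, and each type has a bounded number of runs.

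An irreversible step contributes a factor at most $e^{o(t)}$, since $\max_{t'\le t}\tau_{t'}=o(t)$. By (20), a run from $t_1$ to $t_2$ on thread $\nu$ contributes at most $\exp\{(n_{t_2}-n_{t_1})\ell_\nu+o(t)\}$, uniformly in $t_1<t_2\le t$. Therefore
$$
\ell=\max_{\nu\le p}\ell_\nu .
$$

### C. Analysis of the Derivatives

A partial derivative of order $k$ of $\Phi^\nu_{0,t}$ is a joint cumulant of $k$ entry counts. The underlying law is that of hidden paths following thread $\nu$, with probabilities proportional to their weights. Write each count as a sum over pieces. Piece $t'$ contributes at most $\tau_{t'}$.

By (19), the backward kernel between consecutive cut states dominates $1/C_2$ times a distribution that does not depend on the later state. Put $\varrho=1-1/C_2$. The pieces up to $t_1$ and those from $t_2$ onward are thus within total variation distance $\varrho^{\,t_2-t_1-1}$ of being independent.

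A joint cumulant is a polynomial in joint moments. It vanishes when its arguments split into two independent groups. Splitting at the largest gap, the cumulant of contributions from pieces $t_1\le\cdots\le t_k$ is therefore bounded in absolute value by
$$
C\varrho^{(t_k-t_1)/k}\prod_{i=1}^k\tau_{t_i}\le C\varrho^{(t_k-t_1)/k}\sum_{i=1}^k\tau_{t_i}^k .
$$
Summing over all indices gives $C\sum_{t'\le t}\tau_{t'}^k=O(t)$, locally uniformly in $u$. Thus the derivatives of each order of $\Phi^\nu_{0,t}/n_t$ are locally bounded, uniformly in $t$. The Arzelà–Ascoli theorem shows that $\ell_\nu\in C^\infty$.

### D. Analysis of the Critical Values

Let $s\in\Gamma$ have support $\mathcal P$, and put $\theta=\bar\theta(s)$. By (3), $s$ is a subgradient of $\max_\nu\ell_\nu$ at $\log\theta$. If $\mathcal A$ is the set of indices attaining the maximum, then
$$
s=\sum_{\nu\in\mathcal A}\alpha_\nu\nabla\ell_\nu(\log\theta),\qquad\sum_{\nu\in\mathcal A}\alpha_\nu=1 .
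$$

Let $\mathcal M$ be the manifold of arrays with support $\mathcal P$ whose nonzero rows sum to one. On $\mathcal M\times\{\alpha'\in\mathbb R^{\mathcal A}:\sum_\nu\alpha'_\nu=1\}$, consider the smooth function
$$
\Psi(\theta',\alpha')=\sum_{\nu\in\mathcal A}\alpha'_\nu\,\ell_\nu(\log\theta').
$$
Its derivative in $\theta'$ vanishes at $(\theta,\alpha)$, because $\theta$ maximizes $\langle s,\log\theta'\rangle$ on $\mathcal M$. Its derivative in $\alpha'$ vanishes because the active values are equal. Hence $J(s)=\Psi(\theta,\alpha)$ is a critical value of $\Psi$.

By Sard's theorem [19], the critical values of a real $C^\infty$ function on a finite-dimensional manifold have measure zero. There are finitely many pairs $(\mathcal P,\mathcal A)$, so $J(\Gamma)$ has measure zero.
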